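# THE ORDER AT WHICH THE GAP BETWEEN NECESSARY AND SUFFICIENT CONDITIONS CLOSES FOR TRUST REGION SUBPROBLEM WITH SEVERAL QUADRATIC CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Xia proved that the second-order sufficient condition is necessary at a local nonglobal minimizer of the trust region subproblem. We determine what replaces the second order when there are $m$ quadratic constraints in $n$ variables. Let $N=2+\max_{k\le m}2^k\binom nk$. With no constraint qualification, we show that the necessary growth condition of order $N$ characterizes local minimizers and the sufficient one characterizes strict local minimizers. For $m\ge2$ and $n\ge 11m$, the least order that works for all problems with $m$ ellipsoidal constraints lies between $(n/(8m))^m$ and $(6n/m)^m$. The lower bound already holds at local nonglobal minimizers with independent constraint gradients and positive multipliers. In particular, the gap for the Celis–Dennis–Tapia subproblem closes at order $\Theta(n^2)$.

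**Key words.** trust region subproblem, CDT subproblem, local minimizer, higher-order optimality condition, Łojasiewicz exponent

**AMS subject classifications.** 90C20, 90C26, 90C46, 14P10

## 1. Introduction.

The trust region subproblem is the first member of the family

$$(\mathrm E_m)\qquad \min f(x)\quad\text{s.t. } g_i(x)\le0,\ i=1,\dots,m,$$

where $f$ is a quadratic function on $\mathbb R^n$ and the constraints define ellipsoids with a common interior point. An affine change of variables turns the first ellipsoid into the unit ball. The case $m=2$ is the Celis–Dennis–Tapia (CDT) subproblem [7]. We write $(\mathrm Q_m)$ for the same problem when $f$ and the $g_i$ are arbitrary polynomials of degree at most two. Equality constraints are included as pairs of inequalities.

In 1994, Martínez [11] showed that $(\mathrm E_1)$ has at most one local nonglobal minimizer, and gave a necessary condition and a sufficient condition for it. Wang and Xia [19] closed the gap between the two: the second-order sufficient condition is necessary. Wang, Song, and Xia [18] carried this over to $(\mathrm Q_1)$ under a joint definiteness assumption. Ai, Zhang, and Yuan [1] removed that assumption for strict local nonglobal minimizers. Recently, Wu and Xia [20] found the sharp exponents at global minimizers for one quadratic equality, and asked what happens for several equalities.

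Much less is known for two constraints. Peng and Yuan [14] gave necessary conditions. Bomze and Overton [5] gave copositivity conditions, which are complete in the degenerate case. Song, Liu, and Xia [16] extended the theorem of [19] to strict local nonglobal minimizers of a homogeneous problem with two constraints, under Polyak's assumptions. They also showed by an example that it fails for the generalized CDT subproblem. So the second order is not enough, and it is natural to ask

*at which order the gap closes when there are $m\ge2$ constraints.*

Some finite order is enough by semialgebraic geometry; see Phạm [15]. The general effective bounds for such exponents, due to Gwoździewicz [9], Kollár [10], and Basu and Mohammad-Nezhad [3], are exponential in $n$. It is asked in [3] whether a fixed number of quadratic polynomials admits a Łojasiewicz exponent bound that is polynomial in $n$.

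In this paper, we answer the question displayed above. For $m\ge2$ and $n\ge11m$, the order is $(\Theta(n/m))^m$, with absolute constants.

- Theorem 3.1 closes the gap for every instance of $(\mathrm Q_m)$ at the order $2+\max_{k\le h}2^k\binom nk$, where $h\le m$ is the dimension of the span of the active constraint Hessians. It needs no constraint qualification, convexity, or isolatedness. Linear constraints do not increase $h$, and any number of balls and complements of balls increase it by at most one.
- Theorem 4.1 constructs, for all $m,d\ge2$, a strict local nonglobal minimizer of $(\mathrm E_m)$ in $O(md)$ variables at which the objective grows with order exactly $2d^m$.

For $m=1$, our general bound is weaker than the second order obtained in [19] at nonglobal minimizers. That result is recovered as the case $m=1$ of Proposition 5.1.

Section 2 recalls optimality conditions of second and higher order. Section 3 proves the necessary and sufficient conditions, and section 4 shows that their order cannot be substantially lowered. As an application, section 5 gives a finite secular function test for a class of degenerate KKT points. Section 6 concludes.

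We denote the Hessians of $f$ and $g_i$ by $A_0$ and $A_i$, and the feasible set by $\Omega$. The norm $\|\cdot\|$ is Euclidean. We write $a\asymp b$ if $a/b$ stays between two positive constants, and $a\sim b$ if $a/b\to1$. The letters $C$ and $\kappa$ denote positive constants that may change from line to line. LICQ means that the gradients of the active constraints are linearly independent.

## 2. Optimality conditions of second and higher order.

Let $x^*$ be a KKT point with LICQ and multiplier $\mu^*$. Let the columns of $G$ be the active gradients, and put

$$H=A_0+\sum_i\mu_i^*A_i,\qquad T=\ker G^T.$$

The *reduced Hessian* $B$ is the restriction of the quadratic form $H$ to $T$. We call $x^*$ *regular* if, in addition, all active constraints have positive multipliers.

THEOREM 2.1 (see [11, Lemma 3.3], [19, Theorem 3.2]). *At a local nonglobal minimizer of $(\mathrm E_1)$, the matrix $H$ is nonsingular and $B\succ0$.*

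Conditions of higher order are stated in terms of growth, as in Auslender [2] and Studniarski [17]. For $x^*\in\Omega$, define

$$\Delta_k(x^*)=\liminf_{x\to x^*,\ x\in\Omega\setminus\{x^*\}}\frac{f(x)-f(x^*)}{\|x-x^*\|^k},$$

with the value $+\infty$ if $x^*$ is isolated in $\Omega$. The *necessary condition of order $k$* is $\Delta_k(x^*)\ge0$, and it holds at every local minimizer. The *sufficient condition of order $k$* is $\Delta_k(x^*)>0$, and it implies that $x^*$ is a strict local minimizer. The gap at order $k$ is the case $\Delta_k(x^*)=0$. For $k=2$ these are the classical conditions.

LEMMA 2.1 (see [6, Chapter 3]). *At a regular KKT point, $\Delta_2(x^*)\ge0$ if and only if $B\succeq0$, and $\Delta_2(x^*)>0$ if and only if $B\succ0$.*

Suppose that $x^*$ is not isolated in $\Omega$. Since $\Omega$ is semialgebraic, it meets every small sphere centered at $x^*$. Following [15], consider

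$$\psi(r)=\min\{f(x)-f(x^*):\ x\in\Omega,\ \|x-x^*\|=r\}.$$

This function is semialgebraic and is $O(r)$. Its Puiseux expansion [4] gives the following alternative.

LEMMA 2.2. *On some interval $(0,r_0)$, the function $\psi$ is defined and differentiable. Either it vanishes identically there, or*

$$\psi(r)\sim ar^p,\qquad \psi'(r)\sim apr^{p-1}\qquad(r\downarrow0)\tag{2.1}$$

*for some $a\ne0$ and some rational $p\ge1$.*

In the second case we call $p$ the *order* of $x^*$. Then $\Delta_k(x^*)=0$ for $k<p$, while $\Delta_k(x^*)$ is nonzero with the sign of $a$ for $k\ge p$.

## 3. Necessary and sufficient conditions for a local minimizer.

In this section, we bound the order in terms of

$$D(n,h)=\max_{0\le k\le h}2^k\binom nk,\qquad N(n,h)=D(n,h)+2.$$

The number $2^k\binom nk$ is the algebraic degree of a generic quadratic program with $k$ active constraints, computed by Nie and Ranestad [13]. Bounding an exponent by the degree of a curve of critical points is the method of [9, 10]. We apply it to perturbed problems and keep track of the degree in one variable only.

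LEMMA 3.1. *Suppose that $A_1,\dots,A_m$ span a space of dimension $h$, and let $M=2^{n+m}$. For almost every $(b,\beta)\in\mathbb R^n\times\mathbb R^m$, the following hold for all $J\subseteq\{1,\dots,m\}$.*

(1) *The gradients $\nabla g_i(x)$, $i\in J$, are independent at every real $x$ with $g_i(x)=\beta_i$ for all $i\in J$.*

(2) *For each $j\le n$ there are at most $M$ nonzero polynomials $P\in\mathbb C[\varepsilon,\xi]$, of total degree at most $M$ and of degree at most $D(n,h)$ in $\xi$, such that every complex solution $(x,\mu,\varepsilon)$ of*

$$\nabla f(x)+b+\sum_{i\in J}\mu_i\nabla g_i(x)=2\varepsilon x,\qquad g_i(x)=\beta_i\ \ (i\in J)\tag{3.1}$$

*satisfies $P(\varepsilon,x_j)=0$ for one of them.*

*Proof.* Part (1) is Sard's theorem.

The solution set $Z$ of (3.1) is a fiber of a polynomial map $\mathbb C^{n+|J|+1}\to\mathbb C^{n+|J|}$. Hence $\dim Z\le1$ for $(b,\beta)$ outside a proper algebraic subset, whose real points have measure zero. By the Bézout inequality [8, Chapter 8], the degrees of the irreducible components of $Z$ sum to at most $M$. We assign one polynomial to each component.

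If $\varepsilon$ has a constant value $\varepsilon_0$ on the component, take $P=\varepsilon-\varepsilon_0$. Otherwise, the image of the component under $(\varepsilon,x_j)$ is an irreducible plane curve $P=0$ of degree at most $M$, with finitely many points removed. For all but finitely many $\varepsilon_0$, the set $Z\cap\{\varepsilon=\varepsilon_0\}$ is finite, and $P(\varepsilon_0,\cdot)$ has $\deg_\xi P$ distinct roots, each of which is the $x_j$-coordinate of a point of this set. So it suffices to bound the number of isolated solutions of (3.1) for fixed $\varepsilon$.

After an invertible linear recombination of the constraints in $J$ and of their multipliers, $k\le h$ constraints are quadratic and the other $l=|J|-k$ are affine. Put $x$ and the $l$ multipliers of the affine constraints in one group of unknowns, and the other $k$ multipliers in a second group. Then (3.1) has $n$ equations of bidegree at most $(1,1)$, $k$ of bidegree $(2,0)$, and $l$ of bidegree at most $(1,0)$. By the multihomogeneous Bézout theorem [12], the number of isolated solutions is at most the coefficient of $y^{n+l}z^k$ in $(y+z)^n(2y)^ky^l$. This coefficient is $2^k\binom nk\le D(n,h)$. □

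We can now prove the first main result.

THEOREM 3.1. *Let $x^*$ be a feasible point of $(\mathrm Q_m)$, and let $h$ be the dimension of the span of the Hessians of the constraints active at $x^*$. If $x^*$ has an order $p$, then $p\le N(n,h)$. Consequently, for every $k\ge N(n,h)$,*

(1) *$x^*$ is a local minimizer if and only if $\Delta_k(x^*)\ge0$;*

(2) *$x^*$ is a strict local minimizer if and only if $\Delta_k(x^*)>0$.*

*Proof.* Statements (1) and (2) are clear if $x^*$ is isolated in $\Omega$ or if $\psi$ vanishes near $0$. In the remaining case they follow from (2.1) once $p\le N(n,h)$ is known. To prove this bound, we delete the inactive constraints and assume $x^*=0$ and $f(0)=0$.

*Step 1: perturbation.* Choose $(b^s,\beta^s)\to0$ as $s\to\infty$, with $\beta^s>0$ componentwise, such that Lemma 3.1 applies to every term. For $0<r<r_0$, let

$$\psi_s(r)=\min\{f(x)+(b^s)^Tx:\ g_i(x)\le\beta_i^s\ \forall i,\ \|x\|=r\}.\tag{3.2}$$

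The perturbed feasible set contains $\Omega$. Together with compactness of the sphere, this gives $\psi_s(r)\to\psi(r)$.

For each $s$, collect the polynomials of Lemma 3.1 for all $J$ and $j$, and scale their coefficient vectors to unit length. Their number and their degrees are bounded independently of $s$. After passing to a subsequence, they converge to a finite list $\mathcal P$ of nonzero polynomials, each of degree at most $D(n,h)$ in $\xi$.

*Step 2: convergence of derivatives.* The value of (3.2) is a semialgebraic function of $(b^s,\beta^s,r)$. By semialgebraic cell decomposition [4], a number of break points bounded independently of $s$ divides $(0,r_0)$ into open intervals on each of which $\psi_s$ is smooth and either convex or concave. Pass to a further subsequence along which the break points converge.

Suppose that $r$ is not one of their finitely many limits. For small $\delta>0$ and large $s$, the derivative $\psi_s'(r)$ lies between the difference quotients of $\psi_s$ on $[r-\delta,r]$ and on $[r,r+\delta]$. Letting $s\to\infty$ and then $\delta\to0$ yields

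$$\psi_s'(r)\to\psi'(r).\tag{3.3}$$

*Step 3: the multiplier of the sphere.* By Lemma 3.1(1) and Sard's theorem, for almost every $r$, the number $r^2$ is a regular value of $\|x\|^2$ on each of the countably many manifolds $\{x:g_i(x)=\beta^s_i,\ i\in J\}$. Fix such an $r$ for which (3.3) also holds.

Let $x^s$ solve (3.2), and let $J$ be its active set. The vectors $x^s$ and $\nabla g_i(x^s)$, $i\in J$, are independent. Hence (3.1) holds at $x^s$ with some multiplier $\varepsilon_s$. For the same reason, there is a smooth curve $x(\rho)$ with $x(r)=x^s$ and $\|x(\rho)\|=\rho$ on which the constraints in $J$ stay active.

For $\rho$ near $r$, the perturbed objective at $x(\rho)$ is at least $\psi_s(\rho)$, with equality at $\rho=r$. By (3.1), its derivative at $r$ is $2\varepsilon_sr$. Therefore $\psi_s'(r)=2\varepsilon_sr$ for large $s$, and

$$\varepsilon_s\to\varepsilon(r):=\psi'(r)/(2r).$$

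A cluster point of $x^s$ has a coordinate $\xi(r)$ with $r/\sqrt n\le|\xi(r)|\le r$. Passing to the limit in Lemma 3.1(2) gives $P(\varepsilon(r),\xi(r))=0$ for some $P\in\mathcal P$.

*Step 4: comparison of monomials.* Since $\mathcal P$ is finite, a single $P$ serves for a sequence $r\downarrow0$. Along this sequence, (2.1) gives

$$|\varepsilon(r)^i\xi(r)^l|\asymp r^{(p-2)i+l}.$$

If the monomials $\varepsilon^i\xi^l$ occurring in $P$ had distinct exponents $(p-2)i+l$, one of them would dominate and $P$ could not vanish. So $(p-2)(i-i')=l'-l$ for two distinct monomials of $P$. Necessarily $i\ne i'$, and hence $p-2\le|l'-l|\le D(n,h)$. □

COROLLARY 3.1. *For the CDT subproblem with $n\ge2$, the conditions of order $2n(n-1)+2$ characterize local minimizers and strict local minimizers.*

## 4. The order cannot be substantially lowered.

In the classical examples of large exponents (see [10]), each equation makes one variable a power of the previous one. A quadratic equation used in this way only doubles the order. We build blocks in which two quadratic equations multiply the order by $d^2$, or three multiply it by $d^3$, using $O(d)$ variables. The blocks are then chained as in those examples.

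Let $\mathbb H$ be the quaternions, with basis $1,\mathbf i,\mathbf j,\mathbf k$. Identify $\mathbb H^s$ with $\mathbb R^{4s}$, with inner product $\langle\cdot,\cdot\rangle$. Quaternions act by left multiplication, and

$$\langle\tau X,\tau'X\rangle=\langle\tau,\tau'\rangle\|X\|^2\qquad(\tau,\tau'\in\mathbb H,\ X\in\mathbb H^s).$$

In particular, $\mathbf i,\mathbf j,\mathbf k$ act as skew-symmetric maps.

A *pair* $(S,b)$ consists of a real-linear skew-symmetric map $S$ on $\mathbb H^s$ and a vector $b\in\mathbb H^s$. For $\tau=\sigma+u\mathbf i+w\mathbf j$ with $\sigma>0$, we have $\langle(\tau-S)X,X\rangle=\sigma\|X\|^2$. So $\tau-S$ is invertible, and

$$X(\tau):=(\tau-S)^{-1}b\quad\text{satisfies}\quad\langle b,X(\tau)\rangle=\sigma\|X(\tau)\|^2.\tag{4.1}$$

Below, $U,U_1,U_2$ are positive analytic functions of $\tau$ on $\{\sigma>0\}$.

LEMMA 4.1. *For $e\in\mathbb H$ and $d\ge1$, there are a pair on $\mathbb H^d$ and a real linear functional $\ell$ such that $\ell(X(\tau))=\langle e,\bar\tau+\mathbf k\rangle^d\,U(\tau)$.*

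*Proof.* Take $b=(1,0,\dots,0)$, $\ell(X)=\langle e,X_d\rangle$, and

$$(SX)_l=\mathbf kX_l+\langle e,X_{l-1}\rangle-\langle1,X_{l+1}\rangle e,\qquad X_0=X_{d+1}=0.$$

The last two terms cancel in $\langle SX,X\rangle$, so $S$ is skew-symmetric.

We use induction on $d$. Write $X=X(\tau)$, $y=\tau-\mathbf k$, and $z=\langle e,X_1\rangle$. If $d>1$, then $(X_2,\dots,X_d)=z\widetilde X$, where $\widetilde X$ is the solution for length $d-1$. By (4.1), $\alpha:=\langle1,\widetilde X_1\rangle\ge0$. If $d=1$, put $\alpha=0$.

The first equation of $(\tau-S)X=b$ reads $yX_1=1-\alpha ze$. Multiplying by $\bar y$ and taking the inner product with $e$, we obtain

$$z=\frac{\langle e,\bar y\rangle}{|y|^2+\alpha\sigma|e|^2}.$$

The denominator is positive and analytic. Since $\ell(X)=z$ for $d=1$ and $\ell(X)=z\,\ell(\widetilde X)$ for $d>1$, the claim follows. □

LEMMA 4.2. *Let $d\ge2$. There are a pair on $\mathbb H^{2d+1}$, a linear functional $\ell_1$, and $\epsilon>0$ such that $\chi(\tau):=\|X(\tau)\|^2-1$ and $\ell_1$ satisfy*

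$$\chi(1+u\mathbf i)=\epsilon u^d+O(u^{d+1}),\qquad\frac{\partial\chi}{\partial\sigma}(1)<0,\qquad\ell_1(X(\tau))=(\sigma-1)^dU_1(\tau).\tag{4.2}$$

*There is a pair on $\mathbb H^{3d+1}$ with the same properties and with a second linear functional satisfying $\ell_2(X(\tau))=w^dU_2(\tau)$.*

*Proof.* Lemma 4.1 with $e=1-\mathbf k$ provides $\ell_1$, and with $e=-\mathbf j$ it provides $\ell_2$. Take the first of these pairs, or the direct sum of both, and multiply $b$ by $\sqrt\epsilon$. Its contribution to $\|X(1+u\mathbf i)\|^2$ is $\epsilon\chi_0(u)$ for a fixed analytic function $\chi_0$.

We add $d+1$ direct summands $\mathbb H$ of the form $(S,b)=(a\mathbf i,\sqrt\omega)$, with $a\in\mathbb R$ and $\omega\ge0$. Such a summand contributes $\omega/(1+(u-a)^2)$. Let $P_a$ be the Taylor polynomial of degree $d$ of $1/(1+(u-a)^2)$ at $u=0$. Let $\mathcal C\subset\mathbb R^{d+1}$ be the convex cone generated by all the $P_a$.

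We claim that the constant polynomial $1$ is interior to $\mathcal C$. If not, there is a nonzero linear functional $\Lambda$ with $\Lambda(P_a)\ge0$ for all $a$ and $\Lambda(1)\le0$. Coefficientwise integration gives $\int_{\mathbb R}P_a\,da=\pi$, so $\Lambda(P_a)=0$ for all $a$. But $\Lambda(P_a)$ is a nontrivial linear combination of derivatives of $1/(1+a^2)$. These have complex poles of different orders and are therefore independent, a contradiction.

Thus, for small $\epsilon>0$, the Taylor polynomial of $1+\epsilon u^d-\epsilon\chi_0(u)$ belongs to $\mathcal C$. By Carathéodory's theorem, it is a nonnegative combination of $d+1$ polynomials $P_a$. The corresponding summands give the first relation in (4.2).

Finally, $R=u\mathbf i+w\mathbf j-S$ is skew-symmetric, so $\|X(\tau)\|^2=b^T(\sigma^2I+R^TR)^{-1}b$. Since $b\ne0$, its derivative in $\sigma$ is negative. □

Now fix $m,d\ge2$ and put $q=\lfloor m/2\rfloor$. Take $q$ blocks given by the first pair of Lemma 4.2, except that for odd $m$ the last block is given by the second pair. The symbols $S,b,\ell_1,\chi,X(\cdot)$ always refer to the block under consideration. The variable is $x=(t,X^1,\dots,X^q)$ with $t\in\mathbb R$. Its dimension is at most $m(4d+2)+1$.

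Define linear functions of $x$ by

$$u_1=t,\qquad u_{j+1}=\ell_1(X^j),\qquad\tau_j=\langle b,X^j\rangle+u_j\mathbf i+w_j\mathbf j.$$

Here $w_j=0$, except that $w_q=\ell_1(X^q)$ for odd $m$. Put $\ell(x)=\ell_1(X^q)$ for even $m$ and $\ell(x)=\ell_2(X^q)$ for odd $m$. With $Z^j=SX^j+b$, let $\mathcal M$ be the set defined by the $m$ quadratic equations

$$\begin{aligned}&\|X^j\|^2-1=0,\qquad\langle Z^j,\mathbf iX^j\rangle-u_j=0\qquad(j=1,\dots,q),\\&\langle Z^q,\mathbf jX^q\rangle-w_q=0\qquad(\text{only for odd }m).\end{aligned}\tag{4.3}$$

Consider the quadratic function

$$F(x)=\sum_{j=1}^q\big(\|Z^j\|^2-|\tau_j|^2\big).$$

Skew-symmetry gives $\langle Z^j,X^j\rangle=\langle b,X^j\rangle$. On $\mathcal M$ we therefore have $\langle Z^j,\tau_jX^j\rangle=|\tau_j|^2=\|\tau_jX^j\|^2$, and hence

$$F(x)=\sum_{j=1}^q\|Z^j-\tau_jX^j\|^2\qquad(x\in\mathcal M).\tag{4.4}$$

Let $x^*=(0,X(1),\dots,X(1))$. In each block, $\nabla\ell_1$ is nonzero and is orthogonal to the unit vector $X(1)$, by (4.2). For odd $m$, we may thus assume that in the last block

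$$(I+S)\mathbf jX(1)+\nabla\ell_1\notin\mathbb R\,X(1),\tag{4.5}$$

replacing $\ell_1$ by $2\ell_1$ in that block if necessary.

LEMMA 4.3. *There is an analytic curve $\gamma(t)$ in $\mathcal M$, with first coordinate $t$ and $\gamma(0)=x^*$, such that*

$$F(\gamma(t))=0,\qquad\ell(\gamma(t))\sim at^{d^m}\ \text{ for some }a\ne0,\tag{4.6}$$

$$F(x)\ge\kappa\|x-\gamma(t)\|^2\quad\text{for all }x=(t,X^1,\dots,X^q)\in\mathcal M\text{ near }x^*.\tag{4.7}$$

*The gradients of the equations (4.3) are independent at $x^*$.*

*Proof.* In a block of the first kind, solve $\chi(\sigma+u\mathbf i)=0$ for $\sigma$ near $1$. In a block of the second kind, solve

$$\chi(\tau)=0,\qquad w-\ell_1(X(\tau))=0$$

for $(\sigma,w)$ near $(1,0)$. By (4.2) and $d\ge2$, the Jacobian is nonsingular in both cases. The implicit function theorem gives an analytic solution $\tau=\theta(u)$.

In both cases $w=O(|\sigma-1|^d)$, so

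$$0=\chi(\theta(u))=\epsilon u^d+O(u^{d+1})+(\sigma-1)\Big(\frac{\partial\chi}{\partial\sigma}(1)+o(1)\Big).$$

Hence $\sigma-1$ vanishes to order exactly $d$ in $u$. It follows that $\ell_1(X(\theta(u)))$ vanishes to order exactly $d^2$. In a block of the second kind, this quantity is $w$, so $\ell_2(X(\theta(u)))$ vanishes to order exactly $d^3$.

Define $\gamma(t)$ recursively by $u_1=t$ and $X^j=X(\theta(u_j))$. Then $\|X^j\|=1$, and (4.1) shows that $\langle b,X^j\rangle$ is the real part of $\theta(u_j)$. Thus $\tau_j=\theta(u_j)$ and $Z^j=\tau_jX^j$. This implies (4.3) and $F(\gamma(t))=0$. The orders of the blocks multiply to $d^m$, which proves (4.6).

Next, let $x\in\mathcal M$ be near $x^*$, so that each $\tau_j$ is near $1$. Put $\rho=F(x)^{1/2}$. By (4.4), $b-(\tau_j-S)X^j=O(\rho)$, that is, $X^j=X(\tau_j)+O(\rho)$. So $\tau_j$ satisfies the equations defining $\theta$ up to an error $O(\rho)$. Since their Jacobian is nonsingular, $\tau_j=\theta(u_j)+O(\rho)$, and therefore $X^j=X(\theta(u_j))+O(\rho)$. Induction on $j$ gives $x=\gamma(t)+O(\rho)$, which is (4.7).

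Finally, suppose that a combination of the gradients at $x^*$ vanishes. Let $\alpha_j,\beta_j,\beta'$ be the coefficients of the three kinds of equations in (4.3). The $t$-component gives $\beta_1=0$. If $\beta_j=0$ and $j<q$, the $X^j$-component reads

$$2\alpha_jX(1)-\beta_{j+1}\nabla\ell_1=0,$$

and so $\alpha_j=\beta_{j+1}=0$. For even $m$, the $X^q$-component then gives $\alpha_q=0$. For odd $m$, since $Z^q=X(1)$ at $x^*$, it reads

$$2\alpha_qX(1)-\beta'\big((I+S)\mathbf jX(1)+\nabla\ell_1\big)=0.$$

By (4.5), $\alpha_q=\beta'=0$. □

It remains to turn the equations into ellipsoids. This gives the second main result.

THEOREM 4.1. *Let $m,d\ge2$, $n\ge m(4d+2)+1$, and $p=2d^m$. There are two instances of $(\mathrm E_m)$ in $\mathbb R^n$, with the same constraints and with objectives $f_+$ and $f_-$, and a point $x^*$ at which all constraints are active, such that:*

(1) *in both instances, $x^*$ is a regular KKT point, and $B\succeq0$ has a one-dimensional kernel;*

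(2) *in both instances, $x^*$ has order exactly $p$, so that $\Delta_k(x^*)=0$ for every $k<p$;*

(3) *$x^*$ is a strict local nonglobal minimizer for $f_+$ and is not a local minimizer for $f_-$.*

*Proof.* We first work in the space constructed above. Since $\ell$ is linear, $\ell(x)=\ell(\gamma(t))+O(\|x-\gamma(t)\|)$. By (4.6) and (4.7), we can fix a small $\eta>0$ such that, on $\mathcal M$ near $x^*$,

$$\begin{aligned}\tfrac12F+\eta\ell^2&\ge\kappa\big(\|x-\gamma(t)\|^2+t^p\big),\\\tfrac12F-\eta\ell^2&\ge\kappa\|x-\gamma(t)\|^2-Ct^p.\end{aligned}\tag{4.8}$$

*Step 1: the instances.* Replace the first sphere equation in (4.3) by the sum of all the sphere equations. Write the resulting system as $c_1=\dots=c_m=0$, where $c_1=\sum_j\|X^j\|^2-q$. By (4.4), $x^*$ minimizes $F$ on $\mathcal M$. The gradients $\nabla c_i(x^*)$ are independent, so there is a function $L=F+\sum_i\lambda_ic_i$ with $L(x^*)=0$ and $\nabla L(x^*)=0$.

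The variable $t$ enters $L$ only through the term $-t^2$ and a linear term. This has two consequences. First, $c_1-\delta L$ is strictly convex for small $\delta>0$. Second, $L(x^\circ)<0$ at $x^\circ=(t^\circ,0,\dots,0)$ for a large $t^\circ$, which we fix. Note that $c_1(x^\circ)=-q$ and $\ell(x^\circ)=0$. Define

$$g_1=c_1-\delta L,\qquad g_i=g_1+\delta'c_i\ \ (i\ge2),\qquad f_\pm=L\pm\eta\ell^2-\nu\sum_{i=1}^mg_i.$$

Choose $\delta>0$, and then $\delta'>0$, so small that every $g_i$ is strictly convex and negative at $x^\circ$. Then choose $\nu>0$ so small that $f_+(x^\circ)<0$. We obtain two instances of $(\mathrm E_m)$. Since $f_\pm(x^*)=0$, the point $x^*$ is not a global minimizer for $f_+$.

*Step 2: proof of* (1). All $g_i$ vanish at $x^*$, and their gradients there span the same space as the $\nabla c_i(x^*)$. So LICQ holds, and $T$ is the tangent space of $\mathcal M$. The point $x^*$ is a KKT point with all multipliers equal to $\nu$. The Lagrangian is $L\pm\eta\ell^2$, which equals $F\pm\eta\ell^2$ on $\mathcal M$.

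Apply (4.8) along a curve in $\mathcal M$ with tangent $v\in T$. Since $p>2$, we get $v^THv\ge\kappa\|v-v_1\gamma'(0)\|^2$, where $v_1$ is the $t$-component of $v$. By (4.6), $v^THv=0$ for $v=\gamma'(0)$. This proves (1).

*Step 3: proof of* (2) *and* (3). Let $x$ be feasible and near $x^*$. Put $\zeta=\sum_i|g_i(x)|$, so that

$$f_\pm(x)=L(x)\pm\eta\ell(x)^2+\nu\zeta.$$

Let $\hat x$ be a nearest point of $\mathcal M$ to $x$, with first coordinate $\hat t$. Each $c_i(x)$ is $O(\zeta+|L(x)|)$. By independence of the gradients, so is $\|x-\hat x\|$. Moreover, $\nabla L(x^*)=0$ gives $L(x)=F(\hat x)+o(\|x-\hat x\|)$ as $x\to x^*$. Hence

$$\|x-\hat x\|=O(\zeta+F(\hat x)).\tag{4.9}$$

The gradient of $L\pm\eta\ell^2$ also vanishes at $x^*$. Consequently, near $x^*$,

$$\begin{aligned}f_\pm(x)&=F(\hat x)\pm\eta\ell(\hat x)^2+\nu\zeta+o(\zeta+F(\hat x))\\&\ge\tfrac12F(\hat x)\pm\eta\ell(\hat x)^2+\tfrac12\nu\zeta.\end{aligned}\tag{4.10}$$

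Since $|\hat t|\le2\|x-x^*\|$, inequalities (4.8) and (4.10) give $f_-(x)\ge-C\|x-x^*\|^p$. By (4.8)–(4.10), each of $\|x-\hat x\|$, $\|\hat x-\gamma(\hat t)\|$, and $|\hat t|$ is $O(f_+(x)^{1/p})$. Thus $f_+(x)\ge\kappa\|x-x^*\|^p$.

On the curve $\gamma$, all $c_i$ and $L$ vanish, so the curve is feasible. There $f_\pm(\gamma(t))\sim\pm\eta a^2t^p$ and $\|\gamma(t)-x^*\|\asymp|t|$. We conclude that $\psi(r)\asymp\pm r^p$, which proves (2) and (3).

To reach dimension $n$, append a vector $z$ of further variables and add $\|z\|^2$ to $f_\pm$ and to every $g_i$. If $(x,z)$ is feasible, then $x$ was feasible before, so the bounds of Step 3 persist. The reduced Hessian gains a positive definite block. □

Let $N^*(n,m)$ be the least integer $k$ for which both equivalences of Theorem 3.1 hold at every feasible point of every instance of $(\mathrm E_m)$ in $\mathbb R^n$.

COROLLARY 4.1. *If $m\ge2$ and $n\ge11m$, then*

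$$\Big(\frac n{8m}\Big)^m\le N^*(n,m)\le\Big(\frac{6n}m\Big)^m.$$

*For the CDT subproblem with $n\ge21$,*

$$2\Big\lfloor\frac{n-5}8\Big\rfloor^2\le N^*(n,2)\le2n(n-1)+2.$$

*Below these lower bounds, each of the two equivalences fails at a regular KKT point.*

*Proof.* We have $D(n,m)\le2^m\sum_{k\le m}\binom nk\le(2\mathrm en/m)^m$, where $\mathrm e$ is Euler's number. Since $6^m-(2\mathrm e)^m>2$ for $m\ge2$, Theorem 3.1 gives the first upper bound. The second is Corollary 3.1.

For the first lower bound, apply Theorem 4.1 with $d=\lfloor(n/m-3)/4\rfloor\ge2$, and note that $n/m<4d+7<8d$. For the second, take $d=\lfloor(n-5)/8\rfloor$. At any order $k<2d^m$, the instance with $f_-$ violates the first equivalence, and the instance with $f_+$ violates the second. □

## 5. A secular function test for degenerate KKT points.

As an application, we express the condition of Theorem 3.1 through finitely many derivatives of one univariate function when $B$ has a one-dimensional kernel. In this section, inactive constraints are deleted, so $m$ counts the active ones.

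We first bound the size of the kernel. The proof is the third-derivative argument of [19], applied to one of several constraints.

PROPOSITION 5.1. *Let $x^*$ be a local minimizer of $(\mathrm Q_m)$ with LICQ, and suppose that $A_1\succ0$. Then*

$$\dim\ker B\le m-1+\dim\ker H.$$

*Proof.* A vector $v\in T$ lies in $\ker B$ exactly when $Hv=G\lambda$ for some $\lambda\in\mathbb R^m$. The map $v\mapsto\lambda$ is linear, and its kernel is contained in $\ker H$. It suffices to show that this map is not onto.

Suppose that it is. Then $Hv=\nabla g_1(x^*)$ for some nonzero $v\in T$. Take a curve $x(t)=x^*+tv+t^2z+O(t^3)$ on which all constraints are active. The first constraint gives $\nabla g_1(x^*)^Tz=-\frac12v^TA_1v$. Since $v^THv=0$,

$$f(x(t))-f(x^*)=\tfrac12(x(t)-x^*)^TH(x(t)-x^*)=-\tfrac12(v^TA_1v)t^3+O(t^4).$$

This changes sign at $t=0$, a contradiction. □

For $m=1$, Martínez's result that $H$ is nonsingular turns Proposition 5.1 into the statement $B\succ0$ of Theorem 2.1.

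Now let $x^*$ be a regular KKT point with $B\succeq0$ and $\ker B=\mathbb Rv$, $v\neq0$. We use the classical Lyapunov–Schmidt reduction

$$\nabla f(x)+\sum_i\mu_i\nabla g_i(x)=\varphi v,\qquad g(x)=0,\qquad v^T(x-x^*)=t,\tag{5.1}$$

where $g=(g_1,\dots,g_m)$. The matrix $[G\ v]$ has full column rank, and $H$ is positive definite on $T\cap v^\perp$. So the Jacobian of (5.1) in $(x,\mu,\varphi)$ is nonsingular at $(x^*,\mu^*,0)$, and there is an analytic solution $(x(t),\mu(t),\varphi(t))$. We call $\varphi$ the secular function at $x^*$.

Comparing powers of $t$ shows that the Taylor coefficients $(x^{(k)},\mu^{(k)},\varphi_k)$, $k\ge1$, solve

$$\begin{aligned}Hx^{(k)}+G\mu^{(k)}-\varphi_kv&=-\sum_{l=1}^{k-1}\sum_{i=1}^m\mu_i^{(l)}A_ix^{(k-l)},\\\nabla g_i(x^*)^Tx^{(k)}&=-\frac12\sum_{l=1}^{k-1}(x^{(l)})^TA_ix^{(k-l)}\qquad(i=1,\dots,m),\end{aligned}$$

together with $v^Tx^{(1)}=1$ and $v^Tx^{(k)}=0$ for $k>1$. All these linear systems have the same matrix. Theorem 3.1 tells us when to stop solving them.

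THEOREM 5.1. *Let $x^*$ be a regular KKT point of $(\mathrm Q_m)$ with $B\succeq0$ and $\dim\ker B=1$. Put $K=D(n,m)+1$.*

(1) *If $\varphi_1=\dots=\varphi_K=0$, then $x^*$ is a nonstrict local minimizer.*

(2) *Otherwise, let $\varphi_k$ be the first nonzero coefficient. If $k$ is odd and $\varphi_k>0$, then $x^*$ is a strict local minimizer. In every other case, it is not a local minimizer.*

*Proof.* Let $x$ be feasible and near $x^*$. Put $t=v^T(x-x^*)$ and $z=x-x(t)$. Then $v^Tz=0$, and (5.1) gives

$$f(x)-f(x(t))=\tfrac12z^T\Big(A_0+\sum_i\mu_i(t)A_i\Big)z+\sum_i\mu_i(t)|g_i(x)|.$$

For large $\rho$, the matrix $H+\rho(GG^T+vv^T)$ is positive definite. Also, $G^Tz=g(x)+o(\|z\|)$ as $x\to x^*$. So the first term on the right is at least $\kappa\|z\|^2-C\|g(x)\|^2$. Since $\mu^*>0$, the second term absorbs $C\|g(x)\|^2$, and

$$f(x)\ge f(x(t))+\kappa\|x-x(t)\|^2.\tag{5.2}$$

Differentiating along the feasible curve $x(t)$ gives $\frac d{dt}f(x(t))=\varphi(t)$.

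If $\varphi\equiv0$, then (5.2) shows that $x^*$ is a nonstrict local minimizer. Otherwise, let $\varphi_k$ be its first nonzero coefficient, so that

$$f(x(t))-f(x^*)\sim\frac{\varphi_k}{k+1}t^{k+1}.$$

Together with (5.2), this gives $\psi(r)\asymp r^{k+1}$ if $k$ is odd and $\varphi_k>0$, and $\psi(r)\asymp-r^{k+1}$ in all other cases. Thus $x^*$ has order $k+1$, and Theorem 3.1 yields $k\le K$. □

REMARK 5.1. *In the instances of Theorem 4.1, the first nonzero coefficient has index $2d^m-1$. For fixed $m\ge2$, the length $K=O(n^m)$ of the test is therefore optimal up to a constant factor.*

Combining Lemma 2.1, Proposition 5.1, and Theorem 5.1 gives the following counterpart of [19, Theorem 3.1] for two constraints.

COROLLARY 5.1. *Let $x^*$ be a regular KKT point of the CDT subproblem at which both constraints are active and $H$ is nonsingular. Then $x^*$ is a local minimizer if and only if one of the following holds:*

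(1) *$B\succ0$;*

(2) *$B\succeq0$ has a one-dimensional kernel, and the list $\varphi_1,\dots,\varphi_{2n(n-1)+1}$ either vanishes entirely or has its first nonzero entry positive and of odd index.*

## 6. Conclusions.

We have given necessary and sufficient conditions of explicit order for local minimizers and strict local minimizers of quadratic programs with quadratic constraints. For $m\ge2$ ellipsoids and $n\ge11m$, the required order is $(\Theta(n/m))^m$. In particular, the second order that suffices at local nonglobal minimizers for one ellipsoid becomes $\Theta(n^2)$ for two. The constants in our bounds do not match. For the CDT subproblem, the ratio $N^*(n,2)/n^2$ lies asymptotically between $1/32$ and $2$, and we leave open whether it converges. We also do not know whether an exponent $O(n^m)$, for fixed $m$, governs growth in terms of the distance to a set of nonisolated minimizers.
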